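\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand\X{\mathcal{X}}
\newcommand\Y{\mathcal{Y}}
\newcommand\F{\mathcal{F}}
\newcommand\U{\mathcal{U}}
\newcommand\pp{\mathbf{P}}
\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\Zq{\mathbb{Z}_q}
\newcommand\fhat{\widehat{f}}
\newcommand\val{V^{\mathrm{nf}}}
\newcommand\ldim{\mathrm{Ldim}}
\newcommand\vcdim{\mathrm{VCdim}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{On Noise-Free Learning under General Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dawid and Tewari showed that a class of binary or real valued functions can be learned under every stochastic process exactly when it can be learned online. We ask whether the two problems still agree when the labels come, without noise, from a fixed function in the class. The online rate is then $L/n$, where $L$ is the Littlestone dimension. We show that the rate under general processes lies between $(\log L)/n$ and $(L/n)\log(Kn/L)$, where $K$ is the number of labels, and that both ends are attained. Every class of VC dimension one is at the lower end. Thus thresholds on $N$ points need only $\log\log N$ observations, although halfplanes on an $N\times N$ grid need $\log N$. With infinitely many labels, and in regression, the equivalence itself fails: there is a class that can be learned online with two mistakes and cannot be learned under general processes.
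\end{abstract}

\section{Introduction}

When data are dependent and non-stationary, there is no single distribution under which to test what has been learned. \citet{dawid2020} proposed to use the conditional distributions that generated the sample. The learner sees all $n$ observations, outputs one function, and is charged its average risk under these $n$ distributions. They called a class \emph{process learnable} if the excess of this risk over the best in the class vanishes uniformly over all processes. For binary classification and for regression, they proved that process learnability is equivalent to online learnability.

Their lower bound has two notable features. Its labels contain no noise, since they come from one threshold function chosen before the process starts. It is also very expensive: defeating a learner with $n$ observations takes $2^{2^n+1}$ thresholds, whereas $2^n$ suffice to defeat an online learner. One might suspect that the second exponential is an artifact of the proof. More generally, one might expect noise-free process learning to be governed by the Littlestone dimension $L$, which is the exact mistake bound in noise-free online learning.

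The goal of this paper is to test that expectation. There are reasons for it to fail in either direction. A process learner has hindsight, so late observations can help it with early conditional distributions. On the other hand, it must serve all $n$ distributions with one function, and an online learner may change its function as it goes. We find that both effects are real, and we determine how large each can be. Up to universal constants and truncation at one, the minimax rate of a class with $K$ labels satisfies
\begin{equation}\label{eq:range}
\frac{\log L}{n}\;\lesssim\;\val_n(\F)\;\lesssim\;\frac{L}{n}\,\log\frac{Kn}{L}.
\end{equation}
These two inequalities follow by adapting known arguments. Our main result (Theorem~\ref{thm:main}) is that both are attained.

We recall the online theory in Section~\ref{sec:online} and establish~\eqref{eq:range} in Section~\ref{sec:general}. In Section~\ref{sec:easier} we show that hindsight gives an exponential saving for every class of VC dimension one (Theorem~\ref{thm:vcone}). In particular, the double exponential of Dawid and Tewari is necessary. A single irrelevant feature destroys the saving (Theorem~\ref{thm:twocopies}), which yields the rates for boxes and halfspaces in every dimension. In Section~\ref{sec:harder} we turn failures of empirical risk minimization into failures of every learning rule, adding only four to the Littlestone dimension (Theorem~\ref{thm:lift}). In Section~\ref{sec:regression} the same construction separates online learnability from process learnability for infinite label sets and for regression (Theorem~\ref{thm:infinite}).

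\subsection{Related Work}

For a general binary class, \citet{dawid2020} first extract about $\log L$ thresholds. Their argument therefore shows that order $\log\log\log L$ observations are necessary. Order $L$ observations suffice, by their upper bound together with that of \citet{alon2021}. Our general lower bound (Theorem~\ref{thm:lower}) is their construction run directly on a Littlestone tree.

Work on adversarial sampling asks when a sample from an adaptive stream represents every set in a family. \citet{beneliezer2020} gave a bisection attack on thresholds, and \citet{alon2021} bounded the size of online $\epsilon$-approximations and $\epsilon$-nets in terms of $L$. Our general upper bound (Theorem~\ref{thm:upper}) is a version of their double sampling argument. A lower bound in that setting shows that \emph{some} function fitting the sample has large risk. It does not show that a learner must choose such a function, and for thresholds we will see that it need not.

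In the iid setting, \citet{daniely2015} showed that different empirical risk minimizers can have different sample complexities when there are many labels. They analyzed good ones by counting the outputs that are possible for a given target, and we use a similar target-dependent count. \citet{hanneke2023} separated multiclass online learnability from sequential uniform convergence. Nearest neighbor rules have been studied under arbitrary sampling by \citet{kulkarni1995}, with risk measured sequentially.

The closest relative of our negative results is the monotone adversary of \citet{larsen2026}, who inspects an iid sample and adds correctly labeled points. They showed that this costs known optimal learners a logarithmic factor. Later work on that model shows that the factor is unavoidable \citep{mehrotra2026} and that multiclass learnability can be lost \citep{asilis2026}. (We cite these three papers from memory, and no proof below uses them.) Those lower bounds need the sample to be shuffled, since a learner who knew the order could discard the added points. Our learner knows the order. We must therefore build two explanations of one ordered sample, each of them a process with a target fixed in advance.

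\section{Preliminaries}

Let $\X$ be an input space, $\Y$ a set of labels and $\F\subseteq\Y^\X$ a class of functions. We take $\X$ and the set of labels used by $\F$ to be countable, which removes questions of measurability. The loss is the $0$-$1$ loss, except in the regression statement of Section~\ref{sec:regression}. A class is \emph{binary} if $\Y=\{0,1\}$. We write $[n]=\{1,\ldots,n\}$ and $X_{1:t}=(X_1,\ldots,X_t)$. The symbol $\log$ denotes the logarithm to base two, and $\lesssim$ and $\asymp$ hide universal constants.

A learning rule $\fhat_n$ maps a sequence of $n$ labeled examples to a function from $\X$ to $\Y$. We allow it to randomize and to output functions outside $\F$, which makes our lower bounds stronger. A rule is \emph{proper} if its output always lies in $\F$. Without noise, an empirical risk minimizer (ERM) is any proper rule whose output fits all the examples.

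A \emph{Littlestone tree} is a complete binary tree with an input at each internal node and two different labels on the edges leaving that node. It is shattered by $\F$ if the labeled examples along each branch agree with some member of $\F$. The inputs along a branch of a shattered tree are necessarily distinct. The Littlestone dimension $\ldim(\F)$ is the supremum of the depths of shattered trees. The thresholds on $N$ ordered points, meaning the indicators of the $N+1$ initial segments, have VC dimension one and Littlestone dimension $\lfloor\log(N+1)\rfloor$.

\section{Noise-Free Learning in the Online Setting}
\label{sec:online}

We need two known facts. For binary classes they are due to \citet{littlestone1988} and \citet{bendavid2009} respectively, and for general labels to \citet{daniely2015}. An \emph{expert} is a deterministic rule that labels the $t$th term of an input sequence as a function of the first $t$ terms.

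\begin{theorem}\label{thm:online}
Let $L=\ldim(\F)$.
\begin{enumerate}
\item The smallest worst case number of mistakes of a deterministic online rule, on sequences labeled by a member of $\F$, is $L$.
\item If $|\Y|=K<\infty$ and $1\le L\le m$, there is a set of at most $(eKm/L)^L$ experts such that, on every input sequence of length $m$, every member of $\F$ agrees with one of them.
\end{enumerate}
\end{theorem}

A random branch of a shattered tree forces $\min\{L,n\}/2$ expected mistakes in $n$ rounds, even from a randomized rule. So the optimal online error per round is of order $\min\{1,L/n\}$, whatever the label set. The same holds for the noise-free version of the prequential criterion of \citet{dawid2020}, because the expected sum of the conditional risks of an online rule is its expected number of mistakes.

\section{Noise-Free Learning under General Stochastic Processes}
\label{sec:general}

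Nature chooses a target $f\in\F$ and a joint distribution $\pp$ of $X_{1:n}$. The learner receives $(X_t,f(X_t))$ for $t\in[n]$. Let $P_t$ be the conditional distribution of $X_t$ given $X_{1:t-1}$, and define
\[
\val_n(\fhat_n,\F)=\sup_{f\in\F}\,\sup_{\pp}\;\E\left[\frac1n\sum_{t=1}^nP_t\big(\{x:\fhat_n(x)\ne f(x)\}\big)\right],
\qquad
\val_n(\F)=\inf_{\fhat_n}\val_n(\fhat_n,\F).
\]
This is the criterion of Dawid and Tewari restricted to processes whose labels are given by a member of $\F$. Their comparator term is then zero. The process may depend on the target, but the target does not depend on the realized path.

\begin{definition}
A class $\F$ is \emph{noise-free process learnable} if $\val_n(\F)\to0$ as $n\to\infty$.
\end{definition}

The first bound shows that a finite Littlestone dimension is necessary, for every label set. Its proof, like those of our other lower bounds, is in Appendix~\ref{sec:proofs}.

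\begin{theorem}\label{thm:lower}
If $\ldim(\F)\ge2^m$, then $\val_n(\F)\ge m/(8n)$ for all $n\ge m$.
\end{theorem}

With finitely many labels it is also sufficient.

\begin{theorem}\label{thm:upper}
Let $|\Y|=K<\infty$ and $\ldim(\F)\le L$, where $1\le L\le n$. Every ERM satisfies
\[
\val_n(\fhat_n,\F)\le\frac Ln\log\frac{2eKn}{L}.
\]
\end{theorem}
\begin{proof}
Fix $f$ and $\pp$. At time $t$, draw two independent points from $P_t$ and toss a fair coin to decide which is $X_t$. Call the other $X'_t$. Given $X_{1:n}$, the point $X'_t$ has distribution $P_t$. It therefore suffices to bound $\E M$, where $M$ counts the times $t$ with $\fhat_n(X'_t)\ne f(X'_t)$.

Give the $2n$ points, in the order drawn, to the experts of Theorem~\ref{thm:online}. There are at most $(2eKn/L)^L$ experts. For each, form a product $Q=q_1\cdots q_n$. Here $q_t=0$ if the expert disagrees with $f$ at $X_t$, $q_t=2$ if it disagrees at $X'_t$ only, and $q_t=1$ otherwise. The expert's two labels do not depend on the coin at time $t$. Hence $q_t$ has conditional mean at most one, and $\E Q\le1$. Some expert agrees with $\fhat_n$ on all $2n$ points, and for that expert $Q=2^M$. Thus $\E2^M\le(2eKn/L)^L$, and Jensen's inequality finishes the proof.
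\end{proof}

\section{When Process Learning Is Easier than Online Learning}
\label{sec:easier}

Call a set \emph{unvisited} if it contains none of $X_1,\ldots,X_n$. Our improved upper bounds come from placing the learner's errors inside an unvisited set taken from a short list. The list may depend on the target, because the learner does not need to know it.

\begin{lemma}\label{lem:unvisited}
For every finite family $\U$ of subsets of $\X$ and every process,
\[
\E\max\left\{\sum_{t=1}^nP_t(U)\;:\;U\in\U\cup\{\emptyset\},\ U\text{ unvisited}\right\}\le\ln(1+|\U|).
\]
\end{lemma}
\begin{proof}
Since $(1-p)e^p\le1$, the product $\prod_t\mathbf 1[X_t\notin U]\,e^{P_t(U)}$ has expectation at most one for each $U$. The exponential of the maximum is at most the sum of these products. Apply Jensen's inequality.
\end{proof}

Taking the sets $\{g\ne f\}$ for $g\in\F\setminus\{f\}$ shows that every ERM on a finite class satisfies
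\begin{equation}\label{eq:finite}
\val_n(\fhat_n,\F)\le\frac{\ln|\F|}{n}.
\end{equation}
On a line, a familiar rule does exponentially better.

\begin{theorem}\label{thm:line}
Let $|\Y|\ge2$, $k\ge1$ and $N\ge4k$. Let $\F$ consist of the functions on $[N]$ whose label changes at most $k$ times. Then
\[
\val_n(\F)\asymp\min\left\{1,\frac{k\log\log(N/k)}{n}\right\}.
\]
The rate is attained by the nearest neighbor rule with ties broken to the left, which is an ERM.
\end{theorem}
\begin{proof}
We prove the upper bound here and the lower bound in Appendix~\ref{sec:proofs}. The output changes label as often as the sorted sample does, so it belongs to $\F$.

Consider a maximal interval on which the target is constant. Let it have left endpoint $a$ and length $r$. Suppose that its $i$th point $x$ is misclassified because the nearest sample point lies to the left of $a$. Then no sample point is at distance less than $i$ from $x$, so $[a,a+2i-2]$ is unvisited. There is a power of two with $i\le2^j\le2i-1$. Hence $x$ lies in an unvisited interval of the form
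\begin{equation}\label{eq:dyadic}
[a,a+2^j-1],\qquad 0\le j\le\lceil\log r\rceil.
\end{equation}
These intervals are nested, so the largest unvisited one contains every such $x$. The same argument applies at the right endpoint. By Lemma~\ref{lem:unvisited}, the errors in this constant interval have expected total mass at most $2\ln(3+\log r)$.

There are $k'\le k+1$ constant intervals, and their lengths sum to $N$. By concavity the total is at most $2k'\ln(3+\log(N/k'))$. This expression increases with $k'$ on $[1,N]$, which gives the bound.
\end{proof}

The saving extends to all classes of VC dimension one, including infinite ones. The rule in the next proof need not be proper.

\begin{theorem}\label{thm:vcone}
If $\F$ is binary, $\vcdim(\F)=1$ and $\ldim(\F)=L<\infty$, then $\val_n(\F)\le4\ln(L+2)/n$.
\end{theorem}
\begin{proof}
We start from the tree structure of such classes \citep[see][]{bendavid2015}. Identify functions with sets. After flipping the labels on one member of $\F$, we may assume that $\emptyset\in\F$. Let $\F_x=\{f\in\F:x\in f\}$. Predict $0$ wherever $\F_x$ is empty, and identify inputs that have the same $\F_x$. Any two of the sets $\F_x$ are nested or disjoint, since otherwise two inputs would be shattered.

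Give $x$ the rank $\rho(x)=\ldim(\F_x)\in\{0,\ldots,L\}$. Write $x\sim x'$ if $\F_x$ and $\F_{x'}$ are nested and $\rho(x)=\rho(x')$. This is an equivalence relation. Indeed, suppose $x\sim x'$ and $x\sim x''$ with $\F_{x'}$ and $\F_{x''}$ disjoint. Both are then contained in $\F_x$, and splitting $\F_x$ at $x'$ gives $\rho(x)\ge\rho(x)+1$, a contradiction.

Call the equivalence classes \emph{spines}, and order each spine by decreasing $\F_x$. The restrictions of $\F$ to a spine are exactly its initial segments, so a spine has fewer than $2^{L+1}$ points. For a target $f$, the sets $\F_x$ with $x\in f$ are pairwise nested. Thus $f$ meets at most one spine of each rank.

The rule outputs $\emptyset$ if it sees no positive example. Otherwise let $x^\star$ be the positive example with the smallest $\F_{x^\star}$, and let $S$ be its spine. On $S$, apply the nearest neighbor rule to the sample points in $S$, measuring distance by position in the order. Outside $S$, predict $1$ at $x$ exactly when $\F_x\supseteq\F_{x^\star}$.

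Put $U_j=\{x\in f:\rho(x)<j\}$. The errors outside $S$ lie in $U_{\rho(x^\star)}$, which is unvisited. If there is no positive example, all errors lie in the unvisited set $U_{L+1}$. On $S$ both the output and the target are thresholds, so the errors lie on one side of the target's cut. By~\eqref{eq:dyadic} they lie in an unvisited interval of $S$ adjacent to that cut. This interval is specified by one of at most $L+1$ spines, one of two sides and one of $L+2$ values of $j$. Two applications of Lemma~\ref{lem:unvisited} bound the expected total mass of errors by
\[
\ln(L+2)+\ln\big(1+2(L+1)(L+2)\big)\le4\ln(L+2).\qedhere
\]
\end{proof}

This is as far as the VC dimension alone can take us. For a binary class $\F$, let $\F^\vee$ be the class on $\X\times\X$ that applies a member of $\F$ to one of the two coordinates:
\[
\F^\vee=\{(x,x')\mapsto f(x):f\in\F\}\cup\{(x,x')\mapsto f(x'):f\in\F\}.
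\]
Only one more bit is now unknown. Yet a process can keep that bit hidden, and doing so removes the whole benefit of hindsight.

\begin{theorem}\label{thm:twocopies}
If $\F$ is binary and $\ldim(\F)\ge m+1$, then $\val_n(\F^\vee)\ge m/(8n)$ for all $n\ge m$.
\end{theorem}

\subsection{Examples}

In these examples $N\ge4$, and all rates are truncated at one.

\textbf{Thresholds.} On $N$ points the rate is $(\log\log N)/n$, by Theorems~\ref{thm:lower} and~\ref{thm:line}. So every noise-free construction that forces constant error needs doubly exponentially many thresholds. The choice among ERMs matters. Label all points $1$ and run the bisection process from the proof of Theorem~\ref{thm:lower} directly on the ordered points. The ERM that outputs the shortest initial segment misclassifies every point that was offered and not drawn. Its rate is $(\log N)/n$.

\textbf{Decision Stumps.} If $\F$ is the class of thresholds on $[N]$, then $\F^\vee$ has VC dimension two. Its rate is $(\log N)/n$ by Theorem~\ref{thm:twocopies} and~\eqref{eq:finite}. Thus a union of two classes can need exponentially more observations than either class does.

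\textbf{Boxes.} Axis-parallel boxes in $[N]^j$ have Littlestone dimension at least $j\lfloor\log N\rfloor$, since they contain independent thresholds along the $j$ axes through a corner. For $d\ge2$, apply Theorem~\ref{thm:twocopies} with $j=\lfloor d/2\rfloor$. Together with~\eqref{eq:finite}, this gives the rate $(d\log N)/n$ for boxes in $[N]^d$.

\textbf{Halfspaces.} Halfspaces on $\{0,\ldots,N-1\}^j$ have Littlestone dimension $L_j\gtrsim j^2\log N$ \citep{maass1994}. To recall why, place a shattered tree on the slice $x_{j+1}=0$ and fix generic weights for each branch. The last weight then realizes all thresholds on the $N^j$ points of the slice $x_{j+1}=1$, so $L_{j+1}\ge L_j+\lfloor j\log N\rfloor$. By Sauer's lemma there are at most $(N^d+1)^{d+1}$ halfspaces on the $d$-dimensional grid. As for boxes, the rate is therefore $(d^2\log N)/n$ for every $d\ge2$.

\section{When Process Learning Is Harder than Online Learning}
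\label{sec:harder}

The factor $\log(Kn/L)$ in Theorem~\ref{thm:upper} is absent online. Since we have just seen that an ERM can be far from optimal, it is natural to look for a rule that avoids this factor. We will show that there is none.

An \emph{offer tree} is a finite rooted tree in which every internal node $v$ has two children, called hit and miss. Let $B$ be its set of leaves. Let $H_v$ and $M_v$ be the sets of leaves at or below the hit and miss children of $v$. A family of \emph{decoys} assigns to each leaf $b$ a function $\kappa_b$ from the internal nodes to $\Y$, with
\[
\kappa_b(v)\ne0\quad\text{if and only if}\quad b\in M_v.
\]
For an integer $s\ge1$, the \emph{$s$-walk} descends from the root, taking the miss child with probability $2^{-s}$ at each node. Think of node $v$ as an input that is offered for $s$ steps. At each step it appears with probability $1/2$, and the walk takes the miss child if it never appears.

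Suppose the target is identically zero and the walk ends at $b$. The decoy $\kappa_b$ fits the sample and is wrong at every missed node, each of which has total conditional mass $s/2$. This defeats a badly chosen ERM, but a learner can simply output zero. The next theorem takes that option away.

\begin{theorem}\label{thm:lift}
Consider an offer tree of depth at most $h$, an integer $s\ge1$, and a family of decoys with Littlestone dimension at most $r$. Let $\nu$ be the expected number of misses in the $s$-walk. There is a finite class $\F$, with the same labels, such that:
\begin{enumerate}
\item $\ldim(\F)\le r+4$, as witnessed by an online rule that predicts $0$ until its first mistake;
\item if the labels are binary, no four inputs have all their nonempty subsets picked out by $\F$, and in particular $\vcdim(\F)\le3$;
\item $\val_n(\F)\ge s\nu/(8n)$ for all $n\ge2hs$.
\end{enumerate}
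\end{theorem}

The construction replaces each node by many copies, of which one is offered. A second phase of the process then shows the decoy's labels on other, randomly chosen copies of the missed nodes. If the learner extends those labels to the unseen copies, it errs on the copies offered in the first phase. If it does not, it errs under the distributions of the second phase. The difficulty is that one fixed target must supply a second phase for every leaf, and must still be easy to learn online. We arrange that any two examples with nonzero labels disclose almost all of the target, while the whole sample does not disclose which copies were offered.

We can now determine both ends of the range~\eqref{eq:range}.

\begin{theorem}\label{thm:main}
The following hold with universal constants.
\begin{enumerate}
\item Let $2\le L<\infty$ and $n\ge1$. Then
\[
\inf_{\F:\ \ldim(\F)=L}\val_n(\F)\asymp\min\left\{1,\frac{\log L}{n}\right\},
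\]
and every binary class with $\vcdim(\F)=1$ and $\ldim(\F)=L$ has this rate.
\item Let $L\ge5$, $2\le K<\infty$ and $n\ge4L$. Then
\[
\sup_{\F:\ \ldim(\F)\le L,\ |\Y|=K}\val_n(\F)\asymp\min\left\{1,\frac Ln\log\frac{Kn}{L}\right\}.
\]
A single class has this rate for all such $n$. When $K=2$ it can be taken to have VC dimension at most three.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Theorems~\ref{thm:lower} and~\ref{thm:vcone}, since thresholds realize every value of $L$. The upper bound in the second part is Theorem~\ref{thm:upper}. For the lower bound, let $r=L-4\ge L/5$ and apply Theorem~\ref{thm:lift} to two trees.

The first tree stops after $r$ misses or at depth $h=r2^s$, whichever comes first. Its decoys are binary and have at most $r$ nonzero values each, so their Littlestone dimension is at most $r$. A group of $2^s$ independent offers contains a miss with probability at least $1/2$. Splitting $h$ offers into $r$ such groups shows that $\nu\ge r/2$. Take $s=\lfloor\frac12\log(n/r)\rfloor\ge1$. Then $2hs\le r4^s\le n$, and
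\[
n\val_n(\F)\ge\frac{rs}{16}\gtrsim L\log\frac nL.
\]

The second tree is complete of depth $h=rm$, where $m=\min\{\lfloor\log K\rfloor,\lfloor n/(2r)\rfloor\}$, and we take $s=1$. Divide its levels into $r$ blocks of length $m$, and identify $2^m$ of the labels with $\{0,1\}^m$, the label $0$ being the zero vector. If $b\in M_v$ and $v$ lies in block $j$, let $\kappa_b(v)$ be the pattern of misses of $b$ in block $j$. Such a node and its label reveal the path to $b$ through the end of block $j$. A rule that predicts $0$ in all unrevealed blocks therefore makes at most $r$ mistakes. Here $\nu=rm/2$, so
\[
n\val_n(\F)\ge\frac{rm}{16}\gtrsim\min\{n,L\log K\}.
\]

Finally, place the classes obtained for all $s$ and $m$ on disjoint domains, extend their members by zero, and take the union. The first nonzero label identifies the component, so the mistake bound $r+4$ is preserved. A shattered set must lie in one component, and the other components add only the empty subset, so the VC bound is preserved too. The union satisfies both lower bounds.
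\end{proof}

\section{Infinitely Many Labels and the Regression Setting}
\label{sec:regression}

Theorem~\ref{thm:main} suggests that a mistake bound guarantees nothing once the label set is infinite. We can identify the exact mistake bound at which the guarantee is lost. For regression, take $\Y=[-1,1]$ and define $\val_n$ with the absolute loss in place of the $0$-$1$ loss.

\begin{theorem}\label{thm:infinite}
The following statements hold.
\begin{enumerate}
\item If $\ldim(\F)\le1$, then $\val_n(\F)\le(\ln2)/n$ for any label set.
\item There is a countable class with $\ldim(\F)=2$ and $\val_n(\F)\ge1/48$ for every $n\ge2$.
\item There is a countable class of functions with values in $[-1,1]$ that an online rule predicts exactly in all but two rounds, and that has $\val_n(\F)\ge1/48$ under the absolute loss for every $n\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, take an online rule with mistake bound one and let $f_0$ be its initial predictor. Any example on which $f_0$ errs determines the target $f$. Output $f$ if the sample contains such an example, and $f_0$ otherwise. The error set is either empty or the unvisited set $\{f_0\ne f\}$, so Lemma~\ref{lem:unvisited} applies. The other two parts are proved in Appendix~\ref{sec:proofs}.
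\end{proof}

The third part is consistent with the regression theorem of \citet{dawid2020}, in which both learners must cope with arbitrary labels. It shows that their equivalence does not survive when both learners are promised noise-free labels.

\section{Conclusion}

Without noise, learning under general processes can be exponentially easier than online learning, and it can be harder by a factor $\log(Kn/L)$. We have shown that these are the exact extremes, and we have found the rates for thresholds, unions of intervals, boxes and halfspaces. With infinitely many labels, noise-free process learnability is strictly stronger than having a finite mistake bound.

Several questions remain. First, we have not found a combinatorial parameter that gives the rate of every individual class. Decision stumps show that such a parameter must be able to grow exponentially under a union of two classes. Second, we do not know which classes with infinitely many labels are noise-free process learnable. Third, the rule in Theorem~\ref{thm:vcone} may leave the class, and it would be useful to know when a proper rule does as well. Finally, our hard classes in Section~\ref{sec:harder} are very large. It would be interesting to find the extra logarithm in a class that arises in practice.

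\appendix

\section{Two Explanations of One Sample}

All our lower bounds use the following observation.

\begin{lemma}\label{lem:two}
Let $\omega_1,\omega_2,X_1,\ldots,X_m$ be jointly distributed random variables with finitely many values. For $i=1,2$, let $f_i\in\F$ be a function of $\omega_i$, and suppose that $f_1(X_t)=f_2(X_t)$ for all $t$. Define random measures on $\X$ by
\[
\mu_i(x)=\sum_{t=1}^m\prob(X_t=x\mid\omega_i,X_{1:t-1}).
\]
Suppose that every rule $\fhat$, applied to the labeled sample, satisfies
\[
\E\big[\mu_1(\fhat\ne f_1)+\mu_2(\fhat\ne f_2)\big]\ge2w.
\]
Then $\val_n(\F)\ge w/n$ for all $n\ge m$.
\end{lemma}
\begin{proof}
Extend the sample to length $n$ by repeating its last example. This adds no information and only nonnegative terms to the loss. Conditionally on $\omega_i$, we have a fixed target $f_i$ and a process whose first $m$ conditional distributions sum to $\mu_i$. Hence $\E\mu_i(\fhat_n\ne f_i)\le n\val_n(\fhat_n,\F)$ for both values of $i$.
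\end{proof}

The same proof works for the absolute loss. Taking $\omega_1=\omega_2$ and $f_1=f_2$ gives the usual lower bound by a prior.

\section{Proofs of Lower Bounds}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a shattered tree of depth $2^m$. Let $\omega$ be a uniformly random branch, with examples $(x_j,y_j)$ for $0\le j<2^m$, and let the target agree with that branch. The input $x_j$ is determined by the first $j$ turns of the branch. The next turn chooses $y_j$ uniformly from two labels.

Put $a_0=0$. At time $t\in[m]$, let $j_t=a_{t-1}+2^{m-t}$ and toss a fair coin. On heads, output $x_{j_t}$ and set $a_t=j_t$. On tails, output $x_0$ and set $a_t=a_{t-1}$. Given $\omega$ and the past, $x_{j_t}$ has probability $1/2$.

Fix all the coins, and suppose that coin $t$ is tails. Earlier outputs have index at most $a_{t-1}$, and later ones have index at most $a_{t-1}+2^{m-t}-1$. So the labeled sample and $x_{j_t}$ depend only on the first $j_t$ turns. Any rule therefore errs at $x_{j_t}$ with probability at least $1/2$. Each time $t$ contributes at least $1/8$ in expectation, and Lemma~\ref{lem:two} applies with $\omega_1=\omega_2=\omega$.
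\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:line}]
Take $k$ consecutive blocks of $\lfloor N/k\rfloor$ points. Using two labels and alternating their order, $\F$ realizes independently chosen thresholds in all the blocks. Each block has Littlestone dimension at least $2^{m_0}$, where $m_0=\lfloor\log\log(N/k)\rfloor\ge1$. Run independent copies of the preceding construction in the blocks, one after another, with at most $m_0$ steps each and $\min\{n,km_0\}$ steps in total. The other copies carry no information about a given block, so every step still contributes $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twocopies}]
Take a shattered tree of depth $m+1$ with root $x_0$, and consider the subtree below the label $1$. It provides inputs $x(a_{1:t-1})\ne x_0$ and functions $f_a$, for $a\in\{0,1\}^m$, with $f_a(x_0)=1$ and $f_a(x(a_{1:t-1}))=a_t$.

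Let $a$ and $b$ be independent and uniform on $\{0,1\}^m$, and put $u_t=(x(a_{1:t-1}),x(b_{1:t-1}))$. Set $X_t=u_t$ if $a_t=b_t$, and $X_t=(x_0,x_0)$ otherwise. The first explanation is $\omega_1=a$, with $f_a$ applied to the first coordinate. The second is $\omega_2=b$, with $f_b$ applied to the second coordinate. They give the sample the same labels.

Given $a$ and $X_{1:t-1}$, the prefix $b_{1:t-1}$ is known and $b_t$ is uniform, so $u_t$ has conditional probability $1/2$. The same holds given $b$ and $X_{1:t-1}$. When $a_t\ne b_t$, the two targets disagree at $u_t$, and any prediction there is wrong for one of them. This happens with probability $1/2$, so Lemma~\ref{lem:two} applies with $2w=m/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
We define the class, show what two examples disclose, and then prove the three claims.

\emph{The class.} Let $q=2hs+2$. A \emph{line} in $\Zq^B$ is a set obtained by varying one coordinate and fixing the others. Write $\lambda_b(p)$ for the line through $p$ in direction $b$. A \emph{state} is a pair $\sigma=(p,\tau)$, where $p\in\Zq^B$ and the table $\tau$ assigns an element of $\Zq$ to every line. For $b\in B$ and $a\in\Zq$, let $\sigma^{b,a}$ be the state obtained by adding $a$ both to the coordinate $p(b)$ and to the entry $\tau(\lambda_b(p))$. For each $b$, the sets $\{\sigma^{b,a}:a\in\Zq\}$ partition the states into \emph{$b$-orbits} of size $q$. An orbit determines its direction $b$.

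For an internal node $v$, let $C_v(p)$ be the cube of points that agree with $p$ outside the coordinates $H_v$. The \emph{view} of $\sigma$ from $v$ is
\[
x_v(\sigma)=\big(v,\ C_v(p),\ \tau\text{ restricted to the lines not contained in }C_v(p)\big).
\]
Hiding coordinates in this way is the device of replicated secret sharing \citep{ito1987}. The table records moves, as in the construction of an abelian cover of a graph. On a $b$-orbit, the view $x_v$ is constant if $b\in H_v$, and it is injective if $b\in M_v$.

The inputs are all the views, together with a null input $o$. The class $\F$ has a function $f_\sigma$ for every state $\sigma$, and a function $g_\Lambda$ for every $b\in B$ and every $b$-orbit $\Lambda$:
\begin{align*}
f_\sigma\big(x_v(\sigma^{b,a})\big)&=\kappa_b(v)&&\text{for all $v$, all $b\in M_v$ and all $a\ne0$},\\
g_\Lambda\big(x_v(\sigma')\big)&=\kappa_b(v)&&\text{for all $v$ with $b\in M_v$ and all $\sigma'\in\Lambda$}.
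\end{align*}
All other values are $0$. In the first line, the fixed coordinates of the cube differ from $p$ only at $b$, and there by $a$. So $f_\sigma$ is well defined, and $f_\sigma(x_v(\sigma))=0$. Call an input \emph{positive} for a function if its label is nonzero. Its \emph{source} is the state $\sigma^{b,a}$ or $\sigma'$ in the formulas above.

\emph{Two distinct positive inputs determine their sources.} Write the inputs as $x_{v_i}(\sigma_i)$, for $i=1,2$, with sources $\sigma_i=(p_i,\tau_i)$ and cubes $C_i$. For some state $\sigma=(p,\tau)$ we have $\sigma_i=\sigma^{b_i,a_i}$ with $b_i\in M_{v_i}$ and $a_i\ne0$. If the function is $g_\Lambda$, take for $\sigma$ any third state of $\Lambda$. Note that $p$ lies in neither cube.

First, no line is contained in both cubes. Suppose one were. Its direction would lie in $H_{v_1}\cap H_{v_2}$, so these two sets would be nested, say $H_{v_2}\subseteq H_{v_1}$. The coordinate $b_1$ is then fixed in both cubes. As the cubes meet, $p_2(b_1)=p(b_1)+a_1$, which forces $(b_2,a_2)=(b_1,a_1)$. The inputs are distinct, so $v_1\ne v_2$. But the path to $b_1$ takes the miss child at both nodes, so $H_{v_1}$ and $H_{v_2}$ are disjoint. This is a contradiction.

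Next, $\tau_1$ and $\tau_2$ can differ only on lines through $p$, and both views display all such entries. Every other entry is common to the two tables and is displayed in at least one view. Thus each table is recovered by filling its hidden entries from the other view. There are now three cases.
\begin{itemize}
\item[(a)] The tables are equal. Then $(b_1,a_1)=(b_2,a_2)$ and the sources coincide. The cube $C_1\cap C_2$ contains $p_1$ and no line, so it equals $\{p_1\}$.
\item[(b)] The tables differ on one line. Then $b_1=b_2$, the line is $\lambda_{b_1}(p)$, and $p_i$ is its unique point in $C_i$. The sources determine an orbit $\Lambda$. The function is $g_\Lambda$ or some $f_\sigma$ with $\sigma\in\Lambda$.
\item[(c)] The tables differ on two lines. Then $b_1\ne b_2$, and the lines meet at $p$. Comparing $C_i$ with $p$ gives $(b_i,a_i)$. This determines both sources and $\sigma$, and the function is $f_\sigma$.
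\end{itemize}
None of this decoding used knowledge of the function.

We need one further fact about each of the first two cases. In case (a), let $\sigma'$ be the common source and $b=b_1$. Then the function satisfies
\begin{equation}\label{eq:fiber}
\text{its value at }x_v(\sigma')\text{ is }\kappa_b(v)\text{, for every internal node }v.
\end{equation}
For $b\in M_v$ this is the definition. For $b\notin M_v$, the function $g_\Lambda$ vanishes on all views from $v$. The function $f_\sigma$ vanishes at $x_v(\sigma')$, because the cube of that view agrees with $p$ on $M_v$.

In case (b), predicting with $g_\Lambda$ leads to at most one more mistake. Indeed, let $b$ be the direction of $\Lambda$ and let $\sigma\in\Lambda$. The functions $f_\sigma$ and $g_\Lambda$ differ at two kinds of input. The first kind are the views $x_v(\sigma)$ with $b\in M_v$. These have label $0$ and identify $\sigma$ within $\Lambda$. The second kind are the positive inputs of $f_\sigma$ that arise from another direction. Together with an earlier positive input, these identify $\sigma$ by case (c).

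\emph{The Littlestone dimension.} Predict $0$ on new inputs until two distinct positive inputs have been seen. This costs two mistakes. If they have a common source $\sigma'$, run an optimal online rule for the decoys on the views $x_v(\sigma')$, and predict $0$ elsewhere. By~\eqref{eq:fiber}, this makes at most $r$ mistakes on those views. One mistake elsewhere exposes a positive input with a different source. Once two different sources are known, we are in case (b) or (c), and at most one more mistake occurs. The total is at most $r+4$, and Theorem~\ref{thm:online} gives the first claim.

\emph{The VC dimension.} Suppose the labels are binary and four inputs have all their nonempty subsets picked out. Some function is positive on all four. If two of the inputs have different sources, the functions positive on both form a class with mistake bound at most one, which cannot shatter the other two inputs. Otherwise all four have one source. By~\eqref{eq:fiber}, the functions positive on two of them label the other two according to whether $b\in M_v$ and whether $b\in M_{v'}$. The sets $M_v$ and $M_{v'}$ are nested or disjoint, so one of the four patterns is missing. Both cases are contradictory, which proves the second claim.

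\emph{The sample.} Draw $\sigma$ uniformly from all states. The sample has two phases, each padded with $o$ to length $hs$.

In the first phase, descend the tree. At node $v$, make $s$ independent draws, each equal to $x_v(\sigma)$ or $o$ with probability $1/2$. Go to the miss child if all of them are $o$, and to the hit child otherwise. This is the $s$-walk, and its coins are independent of $\sigma$. Let $b$ be the leaf reached and $\Lambda$ the $b$-orbit of $\sigma$.

In the second phase, go through the missed nodes in order. For each missed node $v$, output $s$ inputs $x_v(\sigma^{b,a})$, using a fresh uniform nonzero $a$ every time.

The two explanations are $\omega_1=\sigma$ with target $f_\sigma$, and $\omega_2=\Lambda$ with target $g_\Lambda$. Both targets vanish on the first phase, and both give the labels $\kappa_b(v)$ in the second.

\emph{The error.} Condition on $\Lambda$ and any initial part of the sample. We claim that $\sigma$ is uniform on the \emph{unused} states of $\Lambda$, meaning those that have not yet been the source of an input in the second phase. Given $\Lambda$ and the coins, $\sigma$ is uniform on $\Lambda$. The first phase shows only views $x_v(\sigma)$ with $b\in H_v$, and these are constant on $\Lambda$. An input in the second phase has likelihood zero if $\sigma$ is its source, and likelihood $1/(q-1)$ otherwise. This proves the claim. At least $q-hs>q/2\ge2$ states remain unused throughout.

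Now condition on $\Lambda$, the whole sample and the learner's randomness. This fixes $\fhat$ and $\mu_2$. Take a missed node $v$ and an unused state $\sigma'$, and let $x=x_v(\sigma')$.
\begin{itemize}
\item With conditional probability at least $1/q$ we have $\sigma=\sigma'$. In that event $f_\sigma(x)=0$, and the first phase gives $\mu_1(x)\ge s/2$.
\item Under the second explanation, each of the $s$ draws for $v$ in the second phase equals $x$ with conditional probability
\[
\frac{\prob(\sigma\ne\sigma'\mid\Lambda,\text{past})}{q-1}\ge\frac1{2q}.
\]
So $\mu_2(x)\ge s/(2q)$, while $g_\Lambda(x)\ne0$.
\end{itemize}
Whatever the value of $\fhat(x)$, the input $x$ contributes at least $s/(2q)$ to the conditional expectation of $\mu_1(\fhat\ne f_\sigma)+\mu_2(\fhat\ne g_\Lambda)$. These inputs are distinct for distinct pairs $(v,\sigma')$. Summing over the unused states gives at least $s/4$ per missed node. Lemma~\ref{lem:two} applies with $2w=s\nu/4$, which is the third claim.
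\end{proof}

\begin{proof}[Proof of parts 2 and 3 of Theorem~\ref{thm:infinite}]
Use the preceding construction with $s=1$ and the complete tree of depth $h$, but change the nonzero labels. Let $g_\Lambda$ give its positive inputs the label $\Lambda$. Let $f_\sigma$ give the positive input $x_v(\sigma^{b,a})$ the $b$-orbit of $\sigma$ as its label.

Predict $0$ until the first mistake. That mistake reveals an orbit $\Lambda$, and the target is $g_\Lambda$ or some $f_\sigma$ with $\sigma\in\Lambda$. Then predict with $g_\Lambda$. A second mistake either occurs at a view that identifies $\sigma$ within $\Lambda$, or reveals a second orbit through $\sigma$. Two distinct orbits share at most one state, so in both cases the target is determined. The mistake bound is thus at most two.

The error calculation is unchanged, because it already conditioned on $\Lambda$. Since $\nu=h/2$, it gives $\val_n(\F)\ge h/(16n)$ for $n\ge2h$. Take the union over all $h$ on disjoint domains, extending functions by zero. This preserves the mistake bound. For $n\ge2$, the component with $h=\lfloor n/2\rfloor\ge n/3$ gives $\val_n(\F)\ge1/48$. By the first part of the theorem, the Littlestone dimension is exactly two.

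For regression, replace the label $0$ by $-1$ and map the countably many orbits injectively into $[0,1]$. The same online rule is exact in all but two rounds. The error calculation used only that the two losses at a disputed input sum to at least one. This remains true, since $|u+1|+|u-y|\ge1$ for every prediction $u$ and every $y\in[0,1]$.
\end{proof}

\end{document}
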